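# On Whether the Evidence Procedure Picks the Best Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence procedure replaces the exact posterior of a neural net with the posterior at a single value of the hyperparameters. This can be a poor approximation. This paper asks whether some other value would have done better. Error is measured by Kullback-Leibler divergence to the exact posterior, and the procedure's peak is located on a logarithmic scale. For one weight-decay constant with a gamma hyperprior, it turns out that no value beats the procedure's by more than one bit (plus less than $10^{-44}$, once there are 64 weights). This holds for every architecture and every data set, and one bit cannot be improved. For an arbitrary exponential prior and an arbitrary hyperprior the sharp constant is $\ln(2e)$ nats. With two hyperparameters there is no such constant. In a linear net with $d$ layers of $n$ weights and one decay constant per layer, the procedure can lose $\frac{d-1}{2}\ln n$ nats to another choice of the constants. A general upper bound matches this to leading order.

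## 1 FIXING A HYPERPARAMETER

Let $\mathbf w$ be the $N$ weights of a neural net, $L$ a training set, and $\gamma$ a vector of hyperparameters such as weight-decay constants and noise levels. Write $P$ for the exact posterior $P(\mathbf w\mid L)$, in which $\gamma$ has been integrated out, and $Q_\gamma$ for $P(\mathbf w\mid\gamma,L)$. The evidence procedure (Gull 1989, MacKay 1992) finds the most probable value $\gamma'$ and uses $Q_{\gamma'}$ in place of $P$.

Two decisions are involved. One is to fix $\gamma$ at all, and the other is to fix it at $\gamma'$. Wolpert (1993) showed that the result can be badly wrong. He also questioned the second decision, pointing out that the maximizer of $P(\mathbf w,\gamma\mid L)$ has as good a claim to be the dominant value as $\gamma'$ does. So when the procedure fails, which decision is to blame?

To make this precise, define the *error* of a distribution $Q$ by
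$$D(Q)=\int d\mathbf w\;Q\ln(Q/P),$$
the criterion used in variational inference, and abbreviate $D(Q_\gamma)$ to $D(\gamma)$. The cost of the first decision is $\inf_\gamma D(\gamma)$. The cost of the second is the *regret*
$$R=D(\gamma')-\inf_\gamma D(\gamma).$$
The competing $\gamma$ may depend on the data and on complete knowledge of $P$.

Earlier work has mostly studied how good $Q_{\gamma'}$ is in absolute terms. Wolpert and Strauss (1996) bound its discrepancy from the exact answer, and MacKay (1999) argues that its predictions are often good regardless. Large-sample comparisons with Bayesian posteriors are given in (Petrone et al. 2014, Rousseau and Szabo 2017, Rizzelli et al. 2024).

The closest results are variational. The value $\gamma'$ optimizes a *bound* on $D(\gamma)$, obtained either from convex duality or by forcing $\mathbf w$ and $\gamma$ to be independent (MacKay 1999, Wipf et al. 2004, Palmer et al. 2006). Working with the divergence itself is known to be at least as good as working with such bounds (Hensman et al. 2012, Challis and Barber 2013), and Mukherjee and Blei (2009) limit the analogous gain for topic models. For a discrete hyperparameter, Zhang and Gao (2020) show that the evidence procedure is exactly optimal when the competing priors have disjoint supports, or are given disjoint supports by enlarging the parameter space. Weight-decay priors all have the same support, and for them the size of $R$ does not seem to have been investigated.

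Section 2 reduces the problem to an inequality about tangents of a convex function. Section 3 finds the worst-case regret for one hyperparameter. Section 4 shows that with several hyperparameters the regret is unbounded, and determines how fast it can grow. Two calculations are left to the appendix.

## 2 THE ERROR OF A FIXED VALUE

By the *conjugate scenario* we mean a normalizable joint posterior of the form
$$P(\mathbf w,\gamma\mid L)\propto \ell(\mathbf w)\prod_{i=1}^d\gamma_i^{k_i-1}e^{-\gamma_iU_i(\mathbf w)},\qquad \gamma_i>0,\tag{1}$$
where $U_i>0$, $k_i\ge 1/2$, and $\ell\ge0$ is arbitrary.

This form arises whenever the hyperpriors are gamma densities, proportional to $\gamma^{a-1}e^{-b\gamma}$. A weight-decay prior $P(\mathbf w\mid\gamma)\propto e^{-\gamma W}$, with $W$ the sum of the squares of $N$ weights, gives $U=W+b$ and $k=N/2+a$. An unknown gaussian noise level, with $m$ data and sum-squared error $\chi^2$, gives $U=\chi^2+b$ and $k=m/2+a$. Any part of the likelihood not involving $\gamma$ goes into $\ell$.

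From equation 1, $P\propto\ell\prod_iU_i^{-k_i}$ and $Q_\gamma\propto\ell\,e^{-\gamma\cdot U}$. Define
$$\phi(y)=y-1-\ln y,\qquad I_\gamma(u)=\sum_ik_i\,\phi(\gamma_iu_i/k_i),\qquad h(\gamma)=\int d\mathbf w\;P\,e^{-I_\gamma(U)} .$$
The function $I_\gamma$ is convex and non-negative, and
$$Q_\gamma=P\,e^{-I_\gamma(U)}/h(\gamma).\tag{2}$$

Moreover $h(\gamma)\propto P(\gamma\mid L)\prod_i\gamma_i$, which is the posterior density of $\ln\gamma$. **Throughout, $\gamma'$ is any maximizer of $h$.** One exists, since $h$ is continuous and tends to zero as $|\ln\gamma|\to\infty$. When the hyperprior is flat in $\ln\gamma$, this $\gamma'$ is exactly the maximizer of the evidence $P(L\mid\gamma)$. Section 3 shows that the choice of scale matters.

Put $h^*=h(\gamma')$. For a given $\gamma$, put $M=h^*/h(\gamma)\ge1$ and write $E_\gamma$ for expectation under $Q_\gamma$. Equation 2 gives
$$D(\gamma)=-\ln h(\gamma)-E_\gamma I_\gamma .\tag{3}$$
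Dropping the last term yields the known bound mentioned in section 1. Doing so at $\gamma'$ gives
$$D(\gamma')-D(\gamma)\le E_\gamma I_\gamma-\ln M.\tag{4}$$

We need one further fact. For any point $v$, let $\tau_v$ be the affine function tangent to $I_\gamma$ at $v$. Then
$$E_\gamma\,e^{\tau_v(U)}\le M.\tag{5}$$
To see this, choose $\theta$ with $I_\theta(v)=0$, namely $\theta_i=k_i/v_i$. The function $I_\gamma-I_\theta$ is affine, lies below $I_\gamma$, and touches it at $v$, so it equals $\tau_v$. By equation 2, the left side of (5) is $h(\theta)/h(\gamma)$.

For a single hyperparameter, none of this requires conjugacy. By the *general scenario* we mean
$$P(\mathbf w,\gamma\mid L)\propto\ell(\mathbf w)\,\pi(\gamma)\,e^{-\gamma U(\mathbf w)},$$
with $\pi$ positive on an open interval and zero elsewhere. This covers any prior $e^{-\gamma U}/Z(\gamma)$, including the entropic prior, with any hyperprior density that is positive on an interval, including a flat one with a cut-off.

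Let $A(u)=\ln\int d\gamma\,\pi(\gamma)e^{-\gamma u}$, and assume that $U$ takes its values in the interior $J$ of the set where $A$ is finite. Define
$$I_\gamma(u)=A(u)+\gamma u-\inf_{v\in J}\,[A(v)+\gamma v],$$
and define $h$ as before. The infimum is finite because $\pi$ has mass on both sides of $\gamma$. Equations 2 through 4 are unchanged. So is equation 5, with $\theta=-A'(v)$, which is the mean of $P(\gamma\mid U=v)$ and hence an allowed value.

These definitions agree with the earlier ones in the conjugate scenario. They also show that
$$h(\gamma)=\frac{P(\gamma\mid L)}{\sup_v P(\gamma\mid U=v)},$$
so $\gamma'$ does not depend on how $\gamma$ is parameterized.

Finally, suppose one uses a value $\theta$ that misses the peak of $h$, or suppose that $h^*=\sup h$ is not attained. By equation 3, the upper bounds below then hold for $\theta$ with the extra term $\ln[h^*/h(\theta)]$.

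## 3 ONE HYPERPARAMETER

The first result uses the two-sided Chernoff argument from the proof of Cramér's theorem (Dembo and Zeitouni 1998, section 2.2).

**Theorem 1:** *In the general scenario, for every $\gamma$ and every $\kappa>0$,*
$$Q_\gamma\{P/Q_\gamma>\kappa\}\le 2h^*/\kappa .$$
*Consequently $R\le\ln(2e)$. No smaller constant holds throughout the general scenario.*

**Proof:** Write $I=I_\gamma$. Suppose $I(v)>t$ and $I'(v)\ge0$. Then $\tau_v(u)>t$ for all $u\ge v$, so equation 5 and Markov's inequality give $Q_\gamma\{U\ge v\}\le Me^{-t}$. The set $\{I>t,\ I'\ge0\}$ is an increasing union of such half-lines. The same reasoning applies on the left. Hence
$$Q_\gamma\{I>t,\ I'\ge0\}\le Me^{-t},\qquad Q_\gamma\{I>t,\ I'\le0\}\le Me^{-t}.\tag{6}$$

Adding these and using $P/Q_\gamma=h(\gamma)e^{I}$ gives the first claim. Integrating their sum over $t\ge\ln 2M$ gives $E_\gamma I\le\ln 2M+1$. Equation 4 now gives $R\le\ln(2e)$. Sharpness is theorem A.2. QED.

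The same conclusion can be drawn in terms of total variation. Let $\omega(\gamma)=\int\min(P,Q_\gamma)$ be the overlap of $Q_\gamma$ with the exact posterior, and let $\omega'=\omega(\gamma')$. Equation 2 gives $\omega'\ge h^*$. If $\omega'\le1/2$, theorem 1 therefore gives, for every $\gamma$,
$$\omega(\gamma)\le\int_0^1d\kappa\,\min(1,2\omega'/\kappa)=2\omega'\ln\frac{e}{2\omega'} .$$
So if the evidence procedure's answer is nearly disjoint from the exact posterior, the answer at every other value of $\gamma$ is too.

For weight decay, or for an unknown noise level, the constant improves to one bit.

**Theorem 2:** *In the conjugate scenario with $d=1$ and $k\ge32$, for every $\ell$,*
$$R\le\ln2+\varepsilon_k,\qquad \varepsilon_k=\tfrac12\exp\!\big(1-e^{\sqrt k-1}\big)<10^{-45}.$$

**Proof:** Fix $\gamma$ and put $y=\gamma U/k$, so that $I_\gamma$ becomes $I(y)=k\phi(y)$. Let $c=\ln2M\ge\ln 2$ and $T=e^{\sqrt k-1}$. Let $c+z_+(y)$ and $c+z_-(y)$ be the tangents to $I$ at the two points where $I=c$. Theorem A.1 shows that for all $y>0$,
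$$1+I-c\;\le\;e^{z_+}+e^{z_-}+(1+I-c-T)_+\,\mathbf 1\{y<1\}.$$

Take expectations under $Q_\gamma$. By equation 5, each exponential has expectation at most $Me^{-c}=1/2$. By equation 6, the last term has expectation at most
$$\int_{c+T-1}^\infty dt\,Me^{-t}=\tfrac12e^{1-T}=\varepsilon_k .$$
Therefore $E_\gamma I\le\ln2M+\varepsilon_k$, and equation 4 finishes the proof. QED.

Note that nothing was assumed about the shape of the evidence. It may be broad or multi-modal, and the net may be arbitrarily non-linear.

For lower bounds, observe that $h$ and $D$ depend on $\ell$ only through the distribution $\mu$ of $U$ under $P$. With weight decay, any $\mu$ supported on finitely many points of $(b,\infty)$ is a limit of distributions arising from bounded likelihoods concentrated on thin spherical shells. In that limit $h$ and $D$ converge uniformly on compact sets of $\gamma$, and the maximizers of $h$ stay in a compact set. So it suffices to exhibit a finitely supported $\mu$ and to treat all of its maximizers.

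**Theorem 3:** *For weight decay with any $N$, $a$ and $b$, there are likelihoods for which $\inf_\gamma D(\gamma)$ is arbitrarily close to $0$ while $D(\gamma')$ is arbitrarily close to $\ln 2$.*

**Proof:** Let $\mu$ give mass $1/2$ to each of $u_1<u_2$. The value $\gamma=k\ln(u_2/u_1)/(u_2-u_1)$ has $I_\gamma(u_1)=I_\gamma(u_2)$, so $Q_\gamma=P$.

Now let $u_2/u_1\to\infty$. The larger of $I_\theta(u_1)$ and $I_\theta(u_2)$ tends to infinity, uniformly in $\theta$. Since $h^*\ge1/2$, the smaller tends to zero at any maximizer. Hence $h^*\to1/2$ and $E_{\gamma'}I_{\gamma'}\to0$. By equation 3, $D(\gamma')\to\ln2$. QED.

A variant of this example explains the logarithmic scale. Let $k>1$, give $u_2$ a small mass $\delta$, and maximize $P(\gamma\mid L)\propto h(\gamma)/\gamma$ instead of $h$. Each shell now contributes a peak of height proportional to its mass times its value of $u$. As $u_2/u_1\to\infty$ the maximizer therefore has $\gamma u_2\to k-1$, and its error tends to $\ln(1/\delta)$. The error at $\gamma=k/u_1$ tends to $-\ln(1-\delta)$. So the mode taken on the linear scale has unbounded regret.

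One might hope to gain more by changing the form of the penalty, for example to a higher power of $W$ or to a hard limit on $W$. This gains nothing.

**Theorem 4:** *With weight decay, let $Q\propto\ell\,e^{-\Phi(W)}$, where $\Phi$ is convex, non-decreasing and not constant, and may take the value $+\infty$. Then $D(\gamma)\le D(Q)$ for some $\gamma$. So the bound of theorem 2 holds against every such $Q$.*

**Proof:** Put $x=\ln(P/Q)+D(Q)$. As a function of $u$,
$$x(u)=-k\ln u+\Phi(u-b)+\text{constant},$$
where $\Phi$ is extended to negative arguments by the value $\Phi(0)$. This function is strictly convex where it is finite, and tends to $+\infty$ at both ends of $(0,\infty)$. It has mean zero under $Q$, and $U$ has no atoms. So $\{x<0\}$ is an interval with endpoints $0<u_-<u_+<\infty$.

As in theorem 3, choose $\gamma$ and $c$ so that $\tilde x=I_\gamma-c$ vanishes at both $u_-$ and $u_+$. The difference $x-\tilde x$ is convex. Its limits at $u_\pm$ from inside the interval are non-positive, so $x\le\tilde x\le0$ inside. If $x$ is finite at some point beyond an endpoint, then it is continuous at that endpoint and vanishes there. Convexity then gives $x\ge\tilde x\ge0$ beyond that endpoint. The same inequalities are trivial where $x=\infty$.

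The function $F(x)=(1+x)e^{-x}$, with $F(\infty)=0$, increases for $x<0$ and decreases for $x>0$. Hence $F(x)\le F(\tilde x)$ almost everywhere, and
$$e^{-D(Q)}=\int P\,F(x)\le\int P\,F(\tilde x)=e^ch(\gamma)\,(1+E_\gamma I_\gamma-c)\le e^{-D(\gamma)}.$$
The last step uses $1+s\le e^s$ and equation 3. QED.

Averaging over a few values of $\gamma$ also helps very little. If $Q=\sum_{i=1}^jp_iQ_{\gamma^{(i)}}$, then $Q\ge p_iQ_{\gamma^{(i)}}$ for each $i$, so $D(Q)\ge\sum_ip_iD(\gamma^{(i)})-\ln j$. Under the conditions of theorem 2, no ensemble of $j$ decay constants beats the evidence procedure by more than $\ln(2j)+\varepsilon_k$.

## 4 SEVERAL HYPERPARAMETERS

The factor of 2 in section 3 counts the endpoints of an interval. With two hyperparameters the level sets of $I_\gamma$ are curves. If the exact posterior is spread out along one of them, then $Q_\gamma$ is accurate by equation 2, however small the evidence for $\gamma$ may be.

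This already happens for the usual pair, a decay constant and a noise level. Take the net $f=w$, with one weight. Let there be $m$ outputs, with mean 2 and mean squared deviation $1-1/m$. Take $b_1=b_2=1$, and choose the shapes of the two hyperpriors so that $k_1=k_2=k\ge1$. (Thus the hyperprior on the decay constant sharpens as $m$ grows.)

**Theorem 5:** *In this scenario $R\ge\frac14\ln k-1.1$.*

**Proof:** Put $v=w-1$. Then $U_1=(v+1)^2+1$ and $U_2=m[(v-1)^2+1]$. So $U_1U_2=m(v^4+4)$, and $P\propto(1+v^4/4)^{-k}$.

Under any $Q_\gamma$, $v$ is gaussian, with mean in $(-1,1)$ and variance $\sigma^2=1/[2(\gamma_1+m\gamma_2)]$. Hence
$$D(\gamma)=\text{constant}-\tfrac12\ln\sigma^2+k\,E_\gamma\ln(1+v^4/4).$$

Setting the gradient of $h$ to zero gives $\gamma_i'E_{\gamma'}U_i=k$. Both $E_{\gamma'}U_1$ and $E_{\gamma'}U_2/m$ are at most $5+\sigma^2$. So at $\gamma'$ we have $1/(2\sigma^2)\ge2k/(5+\sigma^2)$, which implies $\sigma^2\le5/(3k)$.

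In contrast, $\gamma_1=m\gamma_2=\sqrt k/4$ gives mean zero and $\sigma^2=k^{-1/2}$. The last term in $D$ is then at most $3k\sigma^4/4=3/4$. Therefore
$$R\ge\tfrac12\ln(3k/5)-\tfrac14\ln k-\tfrac34\ge\tfrac14\ln k-1.1.\qquad\text{QED.}$$

In this example the posterior of $\ln\gamma$ concentrates as $k$ grows, so the failure cannot be blamed on a broad peak. It also affects predictions. The exact error bar on $f$ is of order $k^{-1/4}$, while the evidence procedure reports one of order at most $k^{-1/2}$.

The next theorem limits such failures. It says that a value which beats $\gamma'$ by a wide margin must be extremely improbable.

**Theorem 6:** *In the conjugate scenario let $k=\min_ik_i$ and $r(t)=1+\sqrt{2t}+t/\sqrt k$. For any $\gamma$ put $G=\ln[h^*/h(\gamma)]$. Then*
$$D(\gamma')-D(\gamma)\;\le\;E_\gamma I_\gamma-G\;\le\;(d-1)\ln r(G)+C_d,$$
*where $C_d$ depends only on $d$.*

**Proof:** The first inequality is equation 4. For the second, put $y_i=\gamma_iu_i/k_i$ and $I(y)=\sum_ik_i\phi(y_i)$. In these coordinates the tangent at $v$ is $\tau_v(y)=I(y)-I(y/v)$, with division taken componentwise. As in the multivariate Cramér bound, we cover $\{I\ge t\}$ by half-spaces.

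Fix $t>d$, let $S=\{I=t\}$, and put $x_i=\sqrt{k_i}\ln y_i$. For $y\ge1$ we have $\phi(y)\ge(\ln y)^2/2$. For $y\le1$ we have $-\ln y=\phi(y)+1-y\le\phi(y)+\sqrt{2\phi(y)}$. Hence $|x_i|\le r(t)-1$ on $S$.

For $y\in S$, round each $x_i$ towards zero to an integer, and let $v(y)$ be the corresponding point. Then $|\ln(y_i/v_i)|\le k_i^{-1/2}\le\sqrt2$. Since $\phi(e^s)\le s^2$ for $s\le\sqrt2$, it follows that $I(y/v)\le d$.

Within any one orthant of $x$-space, $I$ is strictly increasing in each $|x_i|$. So for two points of $S$ in the same orthant, the vectors $(\lfloor|x_i|\rfloor)_i$ cannot differ by a non-zero multiple of $(1,\dots,1)$. Counting diagonals of the lattice shows that $v(y)$ takes at most $2^dd\,r(t)^{d-1}$ values.

If $I(y)\ge t$, the segment from $\mathbf 1=(1,\dots,1)$ to $y$ meets $S$ at some $\bar y$. With $v=v(\bar y)$ we have $\tau_v(\mathbf 1)\le0<t-d\le\tau_v(\bar y)$. Since $\tau_v$ is affine, $\tau_v(y)\ge t-d$. Equation 5 and a union bound give
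$$Q_\gamma\{I\ge t\}\le2^dd\,r(t)^{d-1}e^{G+d-t}.$$
This also holds trivially for $0\le t\le d$.

Now put $\Lambda=(d-1)\ln r(G)$ and $t=G+\Lambda+s$, with $s\ge0$. The function $r$ is increasing and subadditive, and $1\le r(t)\le2+3t$. So $t\le3dG+d+s$, and therefore $r(t)\le(6d+2+3s)\,r(G)$. Thus
$$Q_\gamma\{I\ge G+\Lambda+s\}\le2^dd\,e^d(6d+2+3s)^{d-1}e^{-s}.$$
Integrating over $s$ gives $E_\gamma I\le G+\Lambda+C_d$. QED.

The coefficient $d-1$ is attained by a simple net with fixed hyperpriors. Take $d\ge2$ linear convolutional layers without biases, each applying one filter $\mathbf w_i\in\mathbf R^n$ with stride $n$. This net computes
$$f(\mathbf x)=\langle\mathbf w_1\otimes\cdots\otimes\mathbf w_d,\mathbf x\rangle .$$
Train it on the $n^d$ coordinate vectors, each with output 1, using the likelihood $\ell=e^{-\beta\chi^2}$ with $\beta$ known. Give each layer its own decay constant, with a gamma hyperprior whose parameters $a,b>0$ are fixed. Thus $U_i=W_i+b$, where $W_i=|\mathbf w_i|^2$, and every $k_i$ equals $k=n/2+a$.

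**Theorem 7:** *Let $\gamma^\circ$ have all components equal to $b/(2n)$. There are thresholds $\beta_n$ such that, as $n\to\infty$ with $\beta\ge\beta_n$,*
$$D(\gamma')\ge\tfrac{d-1}2\ln n-O(1),\qquad D(\gamma^\circ)=O(1).$$
*If $d=2$, then $D(\gamma^\circ)\to0$. Both the regret and the bound of theorem 6 at $\gamma^\circ$ equal $\frac{d-1}{2}\ln n+O(\ln\ln n)$.*

**Proof:** We first let $\beta\to\infty$ with $n\ge2$ fixed, and then let $n\to\infty$.

Write $W_i=\rho e^{s_i}$ with $\sum_is_i=0$, and let $ds=ds_1\cdots ds_{d-1}$. Lebesgue measure on the weights is proportional to $\rho^{dn/2-1}d\rho\,ds$ times uniform measure on the directions of the filters. The likelihood does not involve $s$. Integrating out the directions therefore turns $\ell\,d\mathbf w$ into a multiple of $\nu_\beta(d\rho)\,ds$, where $\nu_\beta$ is a probability measure.

The error $\chi^2$ is continuous, vanishes at a point with $\rho=n$, and is at least $(\rho^{d/2}-n^{d/2})^2$. So the normalizer of $\nu_\beta$ decays more slowly than any exponential in $\beta$, while the contribution from outside any neighborhood of $\rho=n$ decays exponentially. Hence $\int F\,d\nu_\beta\to F(n)$ for every continuous $F$ bounded by a multiple of $\max(1,\rho^{-d/2})$.

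Since $U_i\ge b$, each of $\prod_iU_i^{-k}$, $e^{-\gamma^\circ\cdot U}$ and $I_{\gamma^\circ}e^{-\gamma^\circ\cdot U}$ is bounded by a multiple of
$$\prod_iU_i^{-1/2}\le\max(1,\rho^{-d/2})\prod_i(1+be^{-s_i})^{-1/2},$$
and the last product is integrable in $s$. So $D(\gamma^\circ)$ and $E_{\gamma^\circ}I_{\gamma^\circ}$ converge to their values with $\rho$ fixed at $n$. Also $\rho\to n$ in probability under $P$.

Given $\rho$, the density of $s$ under $P$ is
$$p_\rho(s)=\frac1{Y(\rho)}\prod_i(W_i/U_i)^k=\frac1{Y(\rho)}\prod_i(1+be^{-s_i}/\rho)^{-k},$$
where $Y$ is a continuous normalizer. At $\rho=n$, the density of $s$ under $Q_{\gamma^\circ}$ is $q(s)\propto\exp(-\frac b2\sum_ie^{s_i})$, which does not depend on $n$.

Now $k/n\to1/2$, and
$$\tfrac12\ln(1+be^{-s_i})\le k\ln(1+be^{-s_i}/n)\le(\tfrac12+a)\,be^{-s_i}.$$
By dominated convergence, $Y(n)$ has a positive finite limit, $p_n(s)\to q(-s)$, and
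$$D(\gamma^\circ)\to\int ds\;q(s)\ln\frac{q(s)}{q(-s)}<\infty .$$
For $d=2$ we have $s_2=-s_1$, so $q(s)=q(-s)$ and this limit is zero.

Next consider $\gamma'$. Given $\rho$, we have $ds_i/d\ln U_i=U_i/W_i$. Since $k\ge1$, the conditional density of $(\ln U_1,\dots,\ln U_{d-1})$ under $P$ is at most $1/Y(\rho)$. By Stirling's formula,
$$\int dx\,e^{-k\phi(e^x)}=\Gamma(k)(e/k)^k\le3/\sqrt k .$$
Dropping the $d$-th term of $I_\gamma$ in the definition of $h$ therefore gives
$$h^*\le\int d\mathbf w\;P\,\min\{1,\ (3/\sqrt k)^{d-1}/Y(\rho)\}.$$
The limit of the right side as $\beta\to\infty$ is $O(n^{-(d-1)/2})$. Theorem 6 with $G=0$ gives $E_{\gamma'}I_{\gamma'}\le C_d$. Equation 3 now gives the claimed lower bound on $D(\gamma')$.

Finally, at $\rho=n$ we have $\gamma_i^\circ U_i/k=(b/2k)(e^{s_i}+b/n)$, so $E_{\gamma^\circ}I_{\gamma^\circ}=O(n\ln n)$. Since $h^*\le1$, equation 3 gives $G=O(n\ln n)$ at $\gamma^\circ$, and so $r(G)=O(\sqrt n\ln n)$. By theorem 6,
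$$R\le D(\gamma')\le D(\gamma^\circ)+(d-1)\ln r(G)+C_d\le\tfrac{d-1}2\ln n+O(\ln\ln n).$$
Together with $R\ge D(\gamma')-D(\gamma^\circ)$, this proves the last claim. QED.

So for the two-layer net there are fixed decay constants whose posterior is asymptotically exact, while the error of the evidence procedure diverges. The exact posterior is spread over rescalings that move weight from one layer to the other, and the procedure keeps only a narrow range of them. (Kurle et al. (2022) study a related effect of invariances on mean-field approximations.) These rescalings do not change $f$, so theorem 7, unlike theorem 5, concerns only the posterior over the weights.

## 5 CONCLUDING REMARKS

With one hyperparameter, the objection to the evidence procedure is an objection to fixing $\gamma$ at all. If the procedure's error is large, then so is the error of any other rule that fixes $\gamma$, cross-validation included. With two or more hyperparameters this is no longer true. Fixing $\gamma$ can be harmless while fixing it at $\gamma'$ is not.

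These conclusions concern closeness to the exact posterior, and do not rank the values of $\gamma$ by test set error. The direction of the divergence also matters. In the example of theorem 3, $\int P\ln(P/Q_{\gamma'})$ diverges although another $Q_\gamma$ is exact, so no constant bound holds in that direction. Finally, for weight decay with $k<32$, the results here only place the worst-case regret between $\ln2$ and $\ln(2e)$.

## Appendix

This appendix proves the inequality used in theorem 2. It then shows that the constant in theorem 1 is sharp.

**Theorem A.1:** *Let $k\ge32$, $c\ge\ln2$, $I(y)=k\phi(y)$ and $T=e^{\sqrt k-1}$. Let $y_-<1<y_+$ solve $I=c$, and put $z_\pm(y)=I'(y_\pm)(y-y_\pm)$. Then $e^{z_+}+e^{z_-}$ is at least $1+I-c$ for $y\ge1$, and at least $\min(T,\,1+I-c)$ for $y<1$.*

**Proof:** Since $\phi(y)=\int_1^yds\,(s-1)/s$, it lies between $(y-1)^2/2$ and $(y-1)^2/(2y)$. Hence $I(1+k^{-1/2})\le1/2<c$ and $I(1-k^{-1/2})<0.61<c$. So $k(y_\pm-1)^2\ge1$.

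The function $g_\pm=e^{z_\pm}-(1+I-c)$ vanishes at $y_\pm$, as does its derivative. Its second derivative is non-negative exactly where
$$k(y_\pm-1)^2\,(y/y_\pm)^2\,e^{z_\pm(y)}\ge1.\tag{7}$$
The left side is log-concave in $y$. So (7) holds on an interval $K_\pm$, which contains $y_\pm$. By convexity, $g_\pm\ge0$ on $K_\pm$.

For the upper sign, the left side of (7) is increasing. This settles $y\ge y_+$.

For the lower sign, put $B=k(1-y_-)\ge\sqrt k$, so that $z_-(y)=B(1-y/y_-)$. At $y=y_-/B$, the left side of (7) is $e^{B-1}/k\ge T/k\ge1$. So $K_-$ contains $[y_-/B,\,y_-]$. For smaller $y$ we have $e^{z_-}\ge e^{B-1}\ge T$. This settles $y\le y_-$.

It remains to treat $y$ between 1 and $y_\pm$. There the affine function
$$\lambda_\pm(y)=e^{1+z_\mp(y_\pm)}\,[z_\mp(y)-z_\mp(y_\pm)]$$
satisfies $0\le\lambda_\pm\le e^{z_\mp}$, because $es\le e^s$. So it suffices to show that $g_\pm+\lambda_\pm\ge0$ there. This holds on the part lying in $K_\pm$. The remaining part is an interval from 1 to an endpoint of $K_\pm$, on which $g_\pm+\lambda_\pm$ is concave. So it suffices to check $y=1$.

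Put
$$s_\pm=-z_\pm(1)=\frac{k(y_\pm-1)^2}{y_\pm},\qquad \Delta_\pm=z_\mp(1)-z_\mp(y_\pm)=\frac{k(y_+-1)(1-y_-)}{y_\mp}.$$
The condition at $y=1$ is
$$e^{-s_\pm}+\Delta_\pm e^{1-\Delta_\pm}e^{-s_\mp}+c\ge1.\tag{8}$$
This is trivial for $c\ge1$, so assume $c<1$.

The bounds on $\phi$ show that $(1-y_-)^2$ and $(y_+-1)^2/y_+$ are both at most $2c/k\le1/16$. Hence $y_-\ge3/4$, $y_+\le1.3$, and $1\le k(y_+-1)(1-y_-)\le2c\sqrt{y_+}$. It follows that
$$s_+\le2c,\qquad s_-\le8c/3,\qquad \tfrac34\le\Delta_-\le2,\qquad1\le\Delta_+\le3.1c .$$

For the lower sign, the left side of (8) is at least $e^{-8c/3}+(2/e)e^{-2c}+c$. This is convex in $c$. At $c=\ln2$ its value exceeds $1.03$ and its slope exceeds $0.2$, so (8) holds.

For the upper sign, $e^{-2c}+c$ is increasing for $c\ge\ln 2$. It exceeds $0.943$ at $c=\ln2$, and exceeds $1$ at $c=0.8$. For $c\le0.8$, the middle term of (8) is at least $2.5\,e^{-1.5}e^{-2.14}>0.06$. So (8) holds in this case too. QED.

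**Theorem A.2:** *In the general scenario, $R$ can be arbitrarily close to $\ln(2e)$.*

**Proof:** Take $w\in(0,1)$, $U=w$, and $P(w\mid\gamma)\propto e^{-\gamma w}$ for real $\gamma$. For $0<\eta<1$, take the proper hyperprior $P(\gamma)\propto|\gamma|^{\eta-2}(1-e^{-|\gamma|})$. Then $\pi(\gamma)\propto|\gamma|^{\eta-1}\min(1,e^\gamma)$, and
$$I(u):=I_0(u)=\ln\frac{u^{-\eta}+(1-u)^{-\eta}}{2^{1+\eta}} .$$
Differentiating shows that $0\le-uI'(u)\le\eta$ for $u\le1/2$, and that $-uI'(u)\ge\eta/4$ for $u\le1/3$. As in section 3, we may work with finitely supported $\mu$.

Fix $n$. For $j=1,\dots,n$, let $u_j<1/2$ solve $I(u_j)=\ln(2n/j)$. Let $Q$ give mass $1/(2n)$ to each $u_j$ and to each $1-u_j$. Then
$$Q\{u<\tfrac12,\ I\ge t\}\le e^{-t},\qquad E_QI=\ln2+\frac1n\sum_j\ln(n/j).$$
The second quantity does not depend on $\eta$, and tends to $\ln(2e)$ as $n\to\infty$.

We claim that $M_0=\sup_vE_Qe^{\tau_v}$ tends to 1 as $\eta\to0$. Taking $v=1/2$ shows that $M_0\ge1$. For the upper bound, fix $\delta>0$ and assume by symmetry that $v\le1/2$. Then $\tau_v\le I(v)+\eta$ on $(0,1)$. If $I(v)\le\delta$, this already gives $E_Qe^{\tau_v}\le e^{\delta+\eta}$.

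If $I(v)>\delta$, then $v\le1/3$ once $\eta$ is small. The atoms with $u<1/2$ and $I(u)\ge I(v)-\delta$ contribute at most $e^{\delta+\eta}$ to $E_Qe^{\tau_v}$. For any other atom $u$, put $\bar u=\min(u,1/2)$ and $\xi=\bar u/v$. Then $\delta<I(v)-I(\bar u)\le\eta\ln\xi$, so $\xi\ge e^{\delta/\eta}$. Therefore
$$\tau_v(u)\le\tau_v(\bar u)\le\ln(2n)+\eta\ln\xi-\eta(\xi-1)/4,$$
which tends to $-\infty$ uniformly in $v$. Since $\delta$ was arbitrary, the claim follows.

Now fix $\eta$ and any $M_1>M_0$. Let $\mu$ be proportional to $e^IQ$ plus an atom of mass $M_1$ at a point $u^*$, and let $u^*\to0$. Then
$$h(\theta)\propto E_Qe^{I_0-I_\theta}+M_1e^{-I_\theta(u^*)}.$$
The first term is at most $M_0$, equals 1 at $\theta=0$, and vanishes as $|\theta|\to\infty$. The second term has maximum $M_1$, and tends to zero uniformly on bounded sets of $\theta$.

So every maximizer $\gamma'$ leaves all bounded sets. At such a maximizer $I_{\gamma'}(u^*)\to0$, while $I_{\gamma'}\to\infty$ at the other atoms. Hence $h^*/h(0)\to M_1$, $E_{\gamma'}I_{\gamma'}\to0$, and $E_0I_0\to E_QI$. By equation 3,
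$$D(\gamma')-D(0)\to E_QI-\ln M_1 .$$
Take $n$ large, then $\eta$ small, and then $M_1$ close to $M_0$. QED.
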